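\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tip}{{\bf T}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\el}{\mathcal{EL}^{\bot}}
\newcommand{\emme}{\mathcal{M}}
\newcommand{\PSpace}{\textnormal{\textsc{PSpace}}}
\newcommand{\MPR}{\ensuremath{\mathrm{MP}^R}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\opt}{\mathit{opt}}

\title{Reasoning about multiple aspects is PSpace-hard:\\
Counting in the S-Enriched Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting in the S-Enriched Semantics}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The S-enriched multipreference semantics of Giordano and Gliozzi compares sets of
violated defaults by inclusion and specificity, and was presented as indifferent to
their number. We show that its minimal canonical models do count, well enough to
evaluate quantified Boolean formulas. For role-free or $\el$ TBoxes and queries, with
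one default per aspect, minimal entailment is $\Theta_3^p$-complete when no antecedent
is exceptional, and \PSpace-complete as soon as one level of exceptions is allowed.
On the same inputs, the rational extension of the multipreference closure is
$\Theta_3^p$-complete for each fixed bound on the number of ranks, and \PSpace-complete
without a bound. All lower bounds hold for inheritance networks, which contain only
inclusions, disjointness axioms and defaults between concept names.
\end{abstract}

\section{Introduction}

Several refinements of rational closure \cite{LM92} allow an exceptional class to keep
some defeasible properties of its superclasses. They differ in how they settle conflicts
among equally specific defaults. The lexicographic closure \cite{Lehmann95} counts the
violated defaults. The multipreference closure (MP-closure) of Giordano and Gliozzi
\cite{GG18} only compares sets of violated defaults by inclusion. It was introduced as an
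approximation of the \emph{S-enriched semantics} for Description Logics, whose models have
one preference relation for each aspect, together with a global ranking.

The following example, taken from \cite[Example 6]{GG18}, separates the two closures:
\begin{quote}\em
Birds typically fly, typically have $A$, typically have $H$, and typically have $B$

Every penguin is a bird, and penguins typically do not fly

A penguin with $B$ has neither $A$ nor $H$
\end{quote}
A penguin must give up either $B$, or both $A$ and $H$. The lexicographic closure chooses
the first option. The MP-closure makes no choice, and in \cite{GG18} the same is said of
the minimal canonical S-enriched models.

In this paper we ask whether this semantics is really indifferent to numbers and, if it is
not, how much counting it can do. It turns out that in the example it sides with the
lexicographic closure (Example~\ref{ex:penguin}). When the global ranking is minimized, an
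individual sinks until it rests on the longest chain of individuals preferred to it, and
the lengths of different chains get compared. We show that these lengths can encode the
values of games of polynomial length.

The resulting complexity is given in the table. It concerns TBoxes and subsumption queries
that are role-free or in $\el$, where different defaults have different right-hand sides.
The \emph{depth} is the number of finite ranks that defaults receive in the rational
closure, so the example has depth 2. The class $\Theta_3^p$ is polynomial time with
logarithmically many calls to a $\Sigma_2^p$ oracle. Each entry is a completeness result.

\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|c|c|c}
bound on the depth & $1$ & fixed $d\geq 2$ & none\\ \hline
minimal S-enriched entailment \cite{GG18} & $\Theta_3^p$ & \PSpace & \PSpace\\
rational extension of the MP-closure \cite{GG21} & $\Theta_3^p$ & $\Theta_3^p$ & \PSpace
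\end{tabular}
\end{center}

The lower bounds only use axioms $X\sqsubseteq Y$, $X\sqcap Y\sqsubseteq\bot$ and
$\tip(X)\sqsubseteq Y$ between concept names. By contrast, the classical semantics for
conditional knowledge bases analysed in \cite{EL00} stay within the second level of the
polynomial hierarchy for arbitrary propositional formulas, and so does the MP-closure.

The difference between the two rows comes from a distinctive feature of the S-enriched
semantics: the specificity of a default is measured in the very ranking that is being
constrained. A single level of exceptions can therefore generate arbitrarily many levels of
priority. We also show that, on the same inputs, entailment is in $\Pi_2^p$ if this feature
is kept but the global ranking is not minimized.

Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:rankings} describes
minimal models through their rankings. Sections~\ref{sec:pspace} and~\ref{sec:theta} contain
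the lower bounds, and Section~\ref{sec:upper} the upper bounds. Earlier work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{The Multipreference Semantics and the MP-closure}\label{sec:prelim}

A \emph{knowledge base} $K$ is a finite set of strict inclusions $C\sqsubseteq D$ and of
\emph{defaults} $\tip(C_i)\sqsubseteq A_i$, $i=1,\dots,n$, over $\alc$ concepts. There is no
ABox. We identify a default with its index. The $C_i$ are the \emph{antecedents} and the
$A_i$ are the \emph{aspects}. Throughout the paper $K$ is \emph{separated}: the concepts
$A_1,\dots,A_n$ are syntactically distinct. A \emph{query} has the form
$\tip(B)\sqsubseteq E$.

A \emph{ranked model} of $K$ is a model $\langle\Delta,I\rangle$ of the strict inclusions,
with a modular, well-founded strict order $<$ on $\Delta$, such that
$\min_<(C_i^I)\subseteq A_i^I$ for all $i$ \cite{AIJ15}. It satisfies the query if
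$\min_<(B^I)\subseteq E^I$. A concept is \emph{consistent} if it is nonempty in some ranked
model of $K$. If $B$ is inconsistent, the query is accepted by all the notions of
entailment below. We therefore assume that $B$ is consistent.

We recall the ranks of rational closure in a convenient form. Let $\Sigma$ be the set of
strict inclusions and $J=\{1,\dots,n\}$. Put $R_0=J$. Let $R_{r+1}$ consist of those
$i\in R_r$ for which the conjunction of $C_i$ and of all $\neg C_j\sqcup A_j$, $j\in R_r$,
is unsatisfiable with respect to $\Sigma$. If the sequence stabilizes at a nonempty set $R$,
add $C_i\sqsubseteq\bot$ to $\Sigma$ for all $i\in R$, remove $R$ from $J$, and start again.
The added inclusions hold in all ranked models, since a minimal element of
$\bigcup_{i\in R}C_i^I$ would violate no default in $R$.

From now on $\Sigma$ and $J$ denote the final sets. The \emph{rank} $\rho(i)$ of $i\in J$ is
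the $r$ such that $i\in R_r\setminus R_{r+1}$. The \emph{depth} of $K$ is the least $d$ with
$R_d=\emptyset$.

\begin{definition}[Patterns]
The \emph{pattern} of an element $x$ in a model of $\Sigma$ is
$V(x)=\{i\in J\mid x\in(C_i\sqcap\neg A_i)^I\}$. The \emph{patterns of a concept} are the
patterns of its instances in models of $\Sigma$. A \emph{pattern}, without qualification, is
a pattern of $\top$.
\end{definition}
By construction, for every $i\in J$:
\begin{description}
\item[(R1)] some pattern of $C_i$ contains only defaults of rank less than $\rho(i)$;
\item[(R2)] if $\rho(i)>0$, every pattern of $C_i$ contains a default of rank at least
$\rho(i)-1$.
\end{description}
Any model of $\Sigma$ extends to a ranked model of $K$. Take its disjoint union with
witnesses for (R1), and rank $x$ by $1+\max_{i\in V(x)}\rho(i)$, or by $0$ if
$V(x)=\emptyset$. Hence a concept is consistent iff it is satisfiable with respect to
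$\Sigma$. A model of $\Sigma$ is \emph{canonical} if all consistent concepts are nonempty in
it. Canonical models exist, again by disjoint union.

An input, consisting of $K$ and a query, is \emph{basic} if it is role-free or if all its
concepts are in $\el$. For basic inputs, satisfiability with respect to $\Sigma$ of Boolean
combinations of the input concepts is in NP. For $\el$ this holds because subsumption is
polynomial, and $P\sqcap\neg N_1\sqcap\dots\sqcap\neg N_k$ is satisfiable iff $P$ is
satisfiable and is subsumed by no $N_j$ \cite{BBL05}. So $\Sigma$, $J$, $\rho$ and the
consistency of $B$ can be computed in polynomial time with an NP oracle.

A \emph{network} is a knowledge base whose axioms have the forms $X\sqsubseteq Y$,
$X\sqcap Y\sqsubseteq\bot$ and $\tip(X)\sqsubseteq Y$, with $X,Y$ concept names. Queries to
networks are also between names. In a network we describe an element by the set of names it
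belongs to, and we call a set of names \emph{legal} if it satisfies the strict inclusions.

\subsection{S-enriched models}

The next two definitions are Definitions 7 and 9--11 of \cite{GG18}, for separated $K$. We
write $k(x)$ and $k_i(x)$ for the heights of $x$ in the orders $<$ and $<_i$. For a function
$\kappa$ from $\Delta$ to the ordinals, $\kappa(C)$ is its least value on $C^I$.

\begin{definition}[S-enriched models]
An \emph{S-enriched model} of $K$ is a structure $\langle\Delta,<_1,\dots,<_n,<,I\rangle$,
where the $n+1$ relations are modular, well-founded strict orders, such that:
\begin{itemize}
\item[(a)] if $x<_i y$ for some $i$, and $y<_j x$ for no $j$, then $x<y$;
\item[(1)] the strict inclusions hold;
\item[(2)] $\min_<(C_i^I)\subseteq A_i^I$ for all $i$;
\item[(3)] $\min_{<_i}(C_i^I)\subseteq A_i^I$ for all $i$;
\item[(4)] $x<y$ whenever both of the following hold: some $i$ has $x<_i y$ and
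$y\in C_i^I$; and for every $j$ with $y<_j x$ and $x\in C_j^I$ there is $l$ with $x<_l y$,
$y\in C_l^I$ and $k(C_j)<k(C_l)$.
\end{itemize}
\end{definition}

\begin{definition}[Minimal entailment]
Let $\emme'$ and $\emme$ be S-enriched models of $K$ with the same $\Delta$ and $I$.
\begin{itemize}
\item $\emme'$ is \emph{preferred to $\emme$ on the aspects} if $k'_i(x)\le k_i(x)$ for all
$i$ and $x$, with at least one strict inequality.
\item $\emme'$ is \emph{preferred to} $\emme$ if it is preferred on the aspects, or if
$\emme$ is not preferred to $\emme'$ on the aspects, $k'\le k$ pointwise, and $k'\neq k$.
\end{itemize}
A model is \emph{minimal} if no model is preferred to it. $K$ \emph{S-entails} a query if
the query holds in all minimal canonical S-enriched models of $K$.
\end{definition}
In \cite{GG18} canonicity refers to consistency over S-enriched models. This agrees with
our definition by \cite[Theorem 2]{GG18}: a ranked model becomes S-enriched when every
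$<_i$ is taken to be $<$.

\subsection{The MP-closure and its rational extension}

A \emph{priority} is a function $\pi$ from $J$ to the ordinals. For $U,V\subseteq J$, let
\[
U\prec_\pi V \quad\mbox{iff}\quad V\setminus U\neq\emptyset \ \mbox{ and }\
\forall j\in U\setminus V\ \ \exists l\in V\setminus U:\ \pi(j)<\pi(l).
\]
Equivalently, $U\ne V$ and, at the highest priority where they differ, the part of $U$ is
included in the part of $V$. So $\prec_\pi$ is a strict partial order extending proper
inclusion. It is the order underlying preferred subtheories \cite{Brewka89}. Directly from
the definition,
\begin{equation}\label{eq:refine}
\mbox{if $\pi(i)<\pi(j)$ always implies $\pi'(i)<\pi'(j)$, then }
{\prec_\pi}\subseteq{\prec_{\pi'}}.
\end{equation}
The \emph{height} $h_\pi(V)$ of a pattern $V$ is the largest $t$ for which there is a chain
of patterns $U_0\prec_\pi\dots\prec_\pi U_t=V$. For a concept $C$, $h_\pi(C)$ is the least
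height of a pattern of $C$, or $\infty$ if $C$ has none.

A query $\tip(B)\sqsubseteq E$ belongs to the \emph{MP-closure} if no pattern that is
$\prec_\rho$-minimal among those of $B$ is a pattern of $B\sqcap\neg E$. The complements of
these minimal patterns are the maximal compatible sets of \cite{GG18}. For basic inputs the
test is plainly in $\Pi_2^p$.

The \emph{rational extension} of the MP-closure \cite[Section 5]{GG21} ranks each element by
its height, following \cite[Section 5.7]{LM92}. Accordingly, we say that $K$
\emph{\MPR-entails} the query if $h_\rho(B)<h_\rho(B\sqcap\neg E)$. This relation is defined
in \cite{GG21} for propositional logic, and we use the same definition for $\el$.

\section{Minimal S-enriched models and their rankings}\label{sec:rankings}

We first eliminate the indexed preference relations. The resulting description is close to
the fixed-point view of the semantics in \cite{GG21}, and we prove it in the form we need.
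Fix a canonical model $\langle\Delta,I\rangle$ of $\Sigma$. Every pattern of a concept is
then the pattern of one of its instances in $\Delta$.

\begin{definition}[Admissible rankings]
For a function $\kappa$ from $\Delta$ to the ordinals, let $\prec_\kappa$ be the order given
by the priority $i\mapsto\kappa(C_i)$. We call $\kappa$ \emph{admissible} if
$V(x)\prec_\kappa V(y)$ implies $\kappa(x)<\kappa(y)$.
A priority $\pi$ is \emph{stable} if, for all $i,j\in J$, $\pi(i)<\pi(j)$ iff
$h_\pi(C_i)<h_\pi(C_j)$.
\end{definition}
If $\pi$ is stable, then $h_\pi\circ V$ is admissible. The \emph{compression} of $\kappa$ is
the height function of the order induced by $\kappa$. It is pointwise at most $\kappa$, and
it is admissible iff $\kappa$ is.

\begin{lemma}\label{lem:rc}
Let $\kappa$ be admissible and $i,j\in J$. If $\rho(i)<\rho(j)$ then
$\kappa(C_i)<\kappa(C_j)$. Moreover, no $\kappa$-minimal instance of $C_i$ violates $i$.
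\end{lemma}
\begin{proof}
We show, by induction on $\rho(i)$, that $\kappa(C_i)<\kappa(y)$ whenever $y$ violates a
default $l$ with $\rho(l)\geq\rho(i)$. This gives both claims for $i$, the first by (R2).
Take $x\in C_i^I$ with a pattern as in (R1). Then $l\notin V(x)$. Every $j\in V(x)$ has
$\rho(j)<\rho(i)\le\rho(l)$, so $\kappa(C_j)<\kappa(C_l)$ by the inductive hypothesis. Hence
$V(x)\prec_\kappa V(y)$, and $\kappa(C_i)\le\kappa(x)<\kappa(y)$. \qed
\end{proof}

\begin{lemma}\label{lem:stable}
There is a stable priority.
\end{lemma}
\begin{proof}
We build a partition $L_0,L_1,\dots$ of $J$, and give priority $t$ to the members of $L_t$.
Suppose that $L_0,\dots,L_{s-1}$ have been chosen and that the remainder $R$ is nonempty.
Consider any $\pi$ with value $t$ on $L_t$ for $t<s$, and with values at least $s$ on $R$.

Call a pattern \emph{low} if it is disjoint from $R$. Under $\prec_\pi$, every low pattern
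precedes every pattern that is not low, and the order among low patterns does not depend on
the choice of $\pi$. So the heights of low patterns do not depend on $\pi$, and are smaller
than all other heights. By (R1), applied to a member of $R$ of least rank, some $C_i$ with
$i\in R$ has a low pattern. Hence the set of $i\in R$ that minimize $h_\pi(C_i)$ does not
depend on $\pi$. Let $L_s$ be this set.

The final priority is among those considered at every stage, so it is stable. \qed
\end{proof}

\begin{proposition}\label{prop:rankings}
The S-enriched models on $\langle\Delta,I\rangle$ that are minimal on the aspects are exactly
the structures in which
\begin{equation}\label{eq:two}
x<_i y \quad\mbox{iff}\quad i\in V(y)\setminus V(x)
\end{equation}
and $<$ is induced by an admissible ranking. The global rank functions of the minimal models
are exactly the pointwise minimal admissible rankings.
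\end{proposition}
\begin{proof}
Let the $<_i$ be given by (\ref{eq:two}). Condition (3) holds, because $C_i^I$ is empty for
$i\notin J$ and, by (R1), contains an element not violating $i$ for $i\in J$. The premise of
condition (4) becomes $V(x)\prec_k V(y)$, so condition (4) says that $k$ is admissible. In
that case condition (a), whose premise is $V(x)\subsetneq V(y)$, holds too, and condition (2)
holds by Lemma~\ref{lem:rc}. Thus we have a model iff $k$ is admissible. By
Lemma~\ref{lem:stable}, at least one such model exists.

In these models $k_i(x)$ is $1$ if $i\in V(x)$, and $0$ otherwise. In an arbitrary model,
condition (3) forces $k_i(x)\geq 1$ for $i\in V(x)$. A modular order is determined by its
height function. So every model satisfying (\ref{eq:two}) is preferred on the aspects to
every model that does not, which proves the first claim. It also follows that minimality
amounts to (\ref{eq:two}) together with pointwise minimality of $k$ among the models
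satisfying (\ref{eq:two}). The second claim follows by compression. \qed
\end{proof}

In our reductions the minimal ranking will be unique, for the following reason.

\begin{lemma}\label{lem:forced}
Let $\pi$ be stable. Suppose that, whenever $\pi(i)<\pi(j)$, some pattern of $C_i$ is a
proper subset of every pattern of $C_j$. Then every minimal canonical S-enriched model has
the rank function $h_\pi\circ V$, and such models exist. In particular, S-entailment and
\MPR-entailment coincide for depth at most $1$.
\end{lemma}
\begin{proof}
Let $\kappa$ be admissible. By the hypothesis, $\pi(i)<\pi(j)$ implies
$\kappa(C_i)<\kappa(C_j)$. By (\ref{eq:refine}), $\kappa$ increases along every
$\prec_\pi$-chain, so $\kappa\geq h_\pi\circ V$. Thus $h_\pi\circ V$ is the least admissible
ranking, and Proposition~\ref{prop:rankings} applies. For depth at most $1$, $\rho$ is
constant and $h_\rho(C_i)=0$ for all $i\in J$, so we can take $\pi=\rho$. \qed
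\end{proof}

\begin{example}\label{ex:penguin}
The knowledge base of \cite[Example 6]{GG18} has the strict inclusions
\[
\mathit{Penguin}\sqsubseteq\mathit{Bird},\qquad
\mathit{Penguin}\sqsubseteq(\neg A\sqcap\neg H)\sqcup\neg B,\qquad A\sqsubseteq C.
\]
It has four defaults $f,a,h,b$ of rank $0$, saying that typical birds are $\mathit{Fly}$,
$A$, $H$ and $B$, and the default $\tip(\mathit{Penguin})\sqsubseteq\neg\mathit{Fly}$ of rank
$1$. The empty set is a pattern of $\mathit{Bird}$ and not of $\mathit{Penguin}$, so
Lemma~\ref{lem:forced} applies with $\pi=\rho$.

Birds that are not penguins realize all subsets of $\{f,a,h,b\}$. The height of such a subset
is therefore its cardinality, and flying penguins lie above all of them. The minimal patterns
of the other penguins are $\{f,b\}$, of height $2$, and $\{f,a,h\}$, of height $3$. Hence
$\tip(\mathit{Penguin})\sqsubseteq C$ is S-entailed, although it is not in the MP-closure.
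The remark in \cite{GG18} that neither option is preferred is thus correct for the closure,
but not for the semantics.
\end{example}

\section{Networks with one level of exceptions}\label{sec:pspace}

We first prove that a problem about chains of independent sets is \PSpace-hard, and then
express it by a network.

\subsection{Chains of independent sets}

A \emph{layered graph} is a finite simple graph $G$ with a function $\lambda$ from its
vertices to the positive integers. A \emph{layer} consists of the vertices with a given value
of $\lambda$. Order the independent sets of $G$ by $\prec_\lambda$, and let $\ell(G)$ be the
largest number of sets in a chain. The graph without vertices has $\ell=1$.

Suppose that the highest layer $L$ is a clique, and write $N(v)$ for the set of neighbours of
$v$. Then
\begin{equation}\label{eq:rec}
\ell(G)=\ell(G-L)+\max_{v\in L}\ \ell(G-L-N(v)).
\end{equation}
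Indeed, an independent set contains at most one vertex of $L$. The sets that avoid $L$
precede all the others. Sets containing different vertices of $L$ are incomparable, and sets
containing the same vertex $v$ compare as they do without $v$.

In particular, adding a vertex as a new highest layer doubles $\ell$ if the vertex is
isolated, and increases $\ell$ by one if the vertex is adjacent to all the others.

\begin{proposition}\label{prop:chains}
Given layered graphs $G_1$ and $G_2$, it is \PSpace-hard to decide whether
$\ell(G_1)<\ell(G_2)$.
\end{proposition}
\begin{proof}
Let $\Phi=\exists x_1\forall y_1\cdots\exists x_p\forall y_p\,\varphi$, where $p\geq1$ and
$\varphi$ is a conjunction of $q$ nonempty clauses. Deciding whether $\Phi$ is false is
\PSpace-complete \cite{SM73}.

\smallskip\noindent\emph{The formula graph.}
The graph $\Gamma$ has a vertex for each of the $4p$ literals, and a vertex for each
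occurrence of a literal in a clause. Complementary literals are adjacent. Occurrences in the
same clause are adjacent. An occurrence of a literal is adjacent to the complementary
literal. Independent sets have at most $a=2p+q$ vertices. Those of size $a$ consist of a
truth assignment and of one true occurrence from each clause. Partition $\Gamma$ into cliques
$Q_1,\dots,Q_s$, in the order
\[
\{x_1,\neg x_1\},\ \{y_1\},\ \{\neg y_1\},\ \dots,\
\{x_p,\neg x_p\},\ \{y_p\},\ \{\neg y_p\},
\]
followed by the $q$ clause cliques.

\smallskip\noindent\emph{The graph $G_1$.}
Let $w=s+1$ and $\mu=2^w-1$. The vertices of $G_1$ are the pairs $(v,c)$ with $v$ in $\Gamma$
and $1\le c\le w$. Two pairs are adjacent iff their first components are. The layers are the
cliques $Q_t\times\{c\}$, where $\lambda$ has the value $(s-t)w+c$. Thus the copies of $Q_1$
are highest, then come those of $Q_2$, and so on.

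For a set $X$ of vertices of $\Gamma$, let $f(X)$ be the value of $\ell$ on the subgraph
induced by $X\times\{1,\dots,w\}$. If $X\subseteq Q_t\cup\dots\cup Q_s$, then
\begin{equation}\label{eq:blow}
f(X)=f(X\setminus Q_t)+\mu\max_{v\in X\cap Q_t} f\bigl(X\setminus(Q_t\cup N(v))\bigr),
\end{equation}
where an empty maximum is $0$. To see this, remove the $w$ copies of $X\cap Q_t$ one at a
time, using (\ref{eq:rec}). Choosing $(v,c)$ leaves, from these copies, only the vertices
$(v,c')$ with $c'<c$. They are isolated, and each is alone in one of the $c-1$ highest
layers. So the $c$-th copy contributes $2^{c-1}$ times the maximum in (\ref{eq:blow}), and
these factors add up to $\mu$.

\smallskip\noindent\emph{The leading term.}
For $1\le t\le s+1$ and an independent set $S\subseteq Q_1\cup\dots\cup Q_{t-1}$, let
$X_{t,S}$ be the set of vertices in $Q_t\cup\dots\cup Q_s$ with no neighbour in $S$. Put
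$g_t(S)=\mu^{|S|-a}f(X_{t,S})$. Then $\ell(G_1)=\mu^a g_1(\emptyset)$ and
$g_{s+1}(S)=\mu^{|S|-a}$. For $t\le s$, (\ref{eq:blow}) gives
\begin{equation}\label{eq:game}
g_t(S)=g_{t+1}(S)+\max_{v\in X_{t,S}\cap Q_t} g_{t+1}(S\cup\{v\}).
\end{equation}
Define integers $e_t(S)$ by the same recursion, with $e_{s+1}(S)=1$ if $|S|=a$ and
$e_{s+1}(S)=0$ otherwise. Downward induction on $t$ gives
$0\le g_t(S)-e_t(S)\le 2^{s+1-t}/\mu$. As $2^s<\mu$, we obtain
$e_1(\emptyset)=\lfloor g_1(\emptyset)\rfloor$.

Now $e_t(S)=0$ if $S$ has no vertex for some variable or clause whose vertices all lie in
$Q_1\cup\dots\cup Q_{t-1}$. So, in the recursion for $e$, the first summand vanishes at the
clique of an $x_i$ and at the clique of a clause. At $Q_t=\{y_i\}$, two steps of the
recursion give
\[
e_t(S)=e_{t+2}(S\cup\{y_i\})+e_{t+2}(S\cup\{\neg y_i\}).
\]
Finally, for a complete assignment $S$, $e_{3p+1}(S)$ is $1$ if $S$ satisfies $\varphi$, and
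$0$ otherwise. Therefore
\[
e_1(\emptyset)=\max_{x_1}\sum_{y_1}\cdots\max_{x_p}\sum_{y_p}[\varphi],
\]
where $[\varphi]\in\{0,1\}$ is the truth value. This number is at most $2^p$, with equality
iff $\Phi$ is true. Hence $\Phi$ is false iff $\ell(G_1)<2^p\mu^a$.

\smallskip\noindent\emph{The graph $G_2$.}
The number $2^p\mu^a$ has polynomially many binary digits. Starting from the graph without
vertices, and doubling or adding one as described after (\ref{eq:rec}), we build in
polynomial time a layered graph $G_2$ with $\ell(G_2)=2^p\mu^a$. \qed
\end{proof}

\subsection{From layered graphs to networks}

Let $G_1$ and $G_2$ be disjoint layered graphs, with $\lambda$ taking values in
$\{1,\dots,m-1\}$. We build a network around a class $B$ that inherits conflicting defaults
from two classes $P_1$ and $P_2$, as in the Nixon diamond. The defaults, with their names,
are
\[
\begin{array}{rl@{\qquad}l}
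v: & \tip(C_v)\sqsubseteq A_v & \mbox{for each vertex $v$ of $G_1$ or $G_2$},\\
p_j: & \tip(P_j)\sqsubseteq H_j & \mbox{for } j=1,2,\\
p'_j: & \tip(P_j)\sqsubseteq H'_j & \mbox{for } j=1,2,\\
z_l: & \tip(Z_l)\sqsubseteq F_l & \mbox{for } l=1,\dots,m.
\end{array}
\]
Each antecedent has a \emph{level}. We let $\lev(C_v)=\lambda(v)$ and $\lev(P_j)=m$. For the
$Z_l$ we consider two versions. In the \emph{flat} network $\lev(Z_l)=0$, and in the
\emph{deep} network $\lev(Z_l)=l-1$. In both, the strict inclusions are
\[
\begin{array}{l@{\qquad}l}
B\sqsubseteq P_j,\quad H'_j\sqsubseteq H_j,\quad H_1\sqcap H_2\sqsubseteq\bot
  & \mbox{for } j=1,2,\\
C_u\sqcap C_v\sqsubseteq\bot & \mbox{for each edge } \{u,v\},\\
P_j\sqcap C_v\sqsubseteq\bot & \mbox{for $j=1,2$ and $v$ in } G_{3-j},\\
X\sqsubseteq Z_l,\quad X\sqcap F_l\sqsubseteq\bot
  & \mbox{for antecedents $X$ and } 1\le l\le\lev(X).
\end{array}
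\]
Both networks are separated. Let $\pi$ assign to each default the level of its antecedent,
and let $Y_l=\{z_1,\dots,z_l\}$, with $Y_0=\emptyset$.

\begin{lemma}\label{lem:levels}
The flat network has depth $2$. In the deep network, $\rho=\pi$. In both, the rank function
of every minimal canonical S-enriched model is $h_\pi\circ V$.
\end{lemma}
\begin{proof}
Let $X$ be an antecedent of level $l$. Every legal set containing $X$ violates all of $Y_l$.
The set consisting of $X$, of $Z_1,\dots,Z_l$, and of the right-hand sides of the defaults
with antecedent $X$ is legal, and violates exactly $Y_l$.

In the flat network it follows that the $z_l$ have rank $0$ and all other defaults have rank
$1$. In the deep network $\pi(z_l)=l-1$, and induction on $r$ gives
$R_r=\{i\mid\pi(i)\geq r\}$. In both cases all ranks are finite, so $\Sigma$ is the given set
of strict inclusions.

We have also shown that $Y_l$ is the least pattern of $X$ under inclusion. So
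$h_\pi(X)=h_\pi(Y_l)$. The sets $Y_l$ increase strictly with $l$. Hence $\pi$ is stable and
satisfies the hypothesis of Lemma~\ref{lem:forced}. \qed
\end{proof}

\begin{lemma}\label{lem:diamond}
In both networks, the ranking $h_\pi\circ V$ satisfies $\tip(B)\sqsubseteq H_2$ iff
$\ell(G_1)<\ell(G_2)$.
\end{lemma}
\begin{proof}
Let $W_j=Y_m\cup\{p_j,p'_j\}$. This is a pattern of $B$, as shown by the legal set
$\{B,P_1,P_2,H_{3-j},H'_{3-j},Z_1,\dots,Z_m\}$. Every instance of $B$ lies outside some
$H_j$, hence outside $H'_j$, and so its pattern includes $W_j$. An instance of $B$ with
pattern $W_1$ is in $H_2$, and one with pattern $W_2$ is not. Thus the query holds iff
$h_\pi(W_1)<h_\pi(W_2)$.

The defaults of highest priority are $p_1,p'_1,p_2,p'_2$. Call the intersection of a pattern
with this set its \emph{top}. A pattern below $W_j$ has its top included in $\{p_j,p'_j\}$.
The top $\{p_j\}$ is impossible, as $H'_j\sqsubseteq H_j$. A pattern with top $\{p_j,p'_j\}$
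is a pattern of $P_j$, so it includes $W_j$ and is not below it. Hence the patterns below
$W_j$ are exactly those with top $\emptyset$ or $\{p'_j\}$. All patterns of the first kind
precede all patterns of the second kind.

The patterns with top $\{p'_j\}$ are exactly the sets $Y_m\cup\{p'_j\}\cup S$ with $S$
independent in $G_j$. The strict inclusions force this form, and each such set is the pattern
of the legal set $\{P_j,H_j,Z_1,\dots,Z_m\}\cup\{C_v\mid v\in S\}$. Two such patterns compare
as their sets $S$ do under $\prec_\lambda$. Therefore $h_\pi(W_j)=c+\ell(G_j)$, where $c$ is
the largest number of patterns with empty top in a chain. As $c$ does not depend on $j$, the
claim follows. \qed
\end{proof}

\begin{theorem}\label{thm:pspace}
S-entailment is \PSpace-hard for separated networks of depth $2$, even when the rank of an
element in a minimal canonical model is determined by its pattern. \MPR-entailment is
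\PSpace-hard for separated networks of unbounded depth.
\end{theorem}
\begin{proof}
Combine Proposition~\ref{prop:chains} with Lemmas~\ref{lem:levels} and~\ref{lem:diamond},
using the flat network for the first claim and the deep one for the second. Layers can be
numbered consecutively, so both networks are built in polynomial time. \qed
\end{proof}

This limits the ways in which the MP-closure could be made complete. Call a closure
\emph{local} if its answer to $\tip(B)\sqsubseteq E$ depends only on $\rho$ and on the
patterns of $B$ and of $B\sqcap\neg E$. The rational closure, the lexicographic closure and
the MP-closure are local.

\begin{corollary}\label{cor:local}
A closure that is sound and complete for S-entailment on separated networks of depth $2$ is
not local. It is not decidable within the polynomial hierarchy, unless the hierarchy equals
\PSpace.
\end{corollary}
\begin{proof}
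The second claim follows from Theorem~\ref{thm:pspace}. For the first, let $G_1$ and $G_2$
each have two nonadjacent vertices in different layers, so that $\ell(G_1)=\ell(G_2)=4$.
Joining the vertices $u,v$ of $G_1$ lowers $\ell(G_1)$ to $3$. So adding
$C_u\sqcap C_v\sqsubseteq\bot$ to the flat network changes the answer to
$\tip(B)\sqsubseteq H_2$. It changes neither $\rho$ nor the legal sets containing $B$, since
$B$ is already disjoint from $C_u$ and $C_v$. \qed
\end{proof}

\section{Networks without exceptional antecedents}\label{sec:theta}

For depth $1$ the order $\prec_\rho$ is proper inclusion, and heights are at most $n$. They
can still express an NP-hard maximization, over which typicality then minimizes.

We use the following result of Lukasiewicz and Malizia \cite{LuM17}: given two lists of
Boolean $\forall\exists$-sentences, it is $\Theta_3^p$-hard to decide whether the first list
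contains more true sentences than the second.

Let $\varphi$ be a list of clauses over disjoint sets of variables $X$ and $Y$. For an
assignment $\alpha$ to $X$, let $\opt(\alpha)$ be the largest number of clauses satisfied by
an extension of $\alpha$ to $Y$.

\begin{lemma}\label{lem:minmax}
Given $\varphi$ and $x_0\in X$, it is $\Theta_3^p$-hard to decide whether $x_0$ is true in
every $\alpha$ that minimizes $\opt$. This holds even if every variable of $X$ occurs, and
has as many positive as negative occurrences.
\end{lemma}
\begin{proof}
Take two lists $\Psi^0_1,\dots,\Psi^0_t$ and $\Psi^1_1,\dots,\Psi^1_t$, padded to equal
length with false sentences. Write $\Psi^b_i=\forall X^b_i\exists Y^b_i\,\psi^b_i$, with all
variable sets disjoint. Let $X$ consist of all the $X^b_i$ and of a new variable $x_0$. All
other variables go into $Y$.

For each $i$, convert $(\neg x_0\wedge\psi^0_i)\vee(x_0\wedge\psi^1_i)$ into clauses, using
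new existential variables for its subformulas. Add a new variable $u_i$ to each of these
clauses, and add the clause $\neg u_i$. Given $\alpha$, an optimal extension falsifies no
clause of this block if $\psi_i^{\alpha(x_0)}$ is satisfiable under $\alpha$, and exactly one
otherwise. The blocks share only $x_0$. So the minimum of $\opt(\alpha)$ subject to
$\alpha(x_0)=b$ is the number of true $\Psi^b_i$, plus a constant independent of $b$. Hence
$x_0$ is true in all minimizers iff the first list has more true sentences.

Occurrences are supplied and balanced by adding clauses $x\vee\neg x\vee x$ and
$x\vee\neg x\vee\neg x$, which shifts $\opt$ by a constant. \qed
\end{proof}

\begin{theorem}\label{thm:theta}
S-entailment and \MPR-entailment are $\Theta_3^p$-hard for separated networks of depth $1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:forced} the two problems coincide. Take $\varphi$ and $x_0$ as in
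Lemma~\ref{lem:minmax}. Let $O$ be the set of occurrences of literals in $\varphi$, and let
$O_X$ consist of those whose variable is in $X$. Every $\alpha$ makes exactly half of $O_X$
true. Let $\Gamma$ be the graph on $O$ that joins occurrences in the same clause, and
complementary occurrences of a variable in $Y$. Then $\opt(\alpha)$ is the largest size of an
independent set of $\Gamma$ containing no member of $O_X$ that is false under $\alpha$.

\smallskip\noindent\emph{The network.}
Let $O^+=O\cup\{v^*\mid v\in O_X\}$, where the $v^*$ are new. The defaults are
\[
\begin{array}{l@{\qquad}l}
a_u:\ \tip(C_u)\sqsubseteq A_u,\qquad a'_u:\ \tip(C_u)\sqsubseteq A'_u
 & \mbox{for } u\in O^+,\\
e_v:\ \tip(C_{v^*})\sqsubseteq E_v & \mbox{for } v\in O_X.
\end{array}
\]
The strict inclusions are
\[
\begin{array}{l@{\qquad}l}
A'_u\sqsubseteq A_u,\quad B\sqsubseteq C_u,\quad B\sqcap A_u\sqsubseteq\bot
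 & \mbox{for } u\in O^+,\\
A_u\sqcap C_v\sqsubseteq\bot,\quad A_v\sqcap C_u\sqsubseteq\bot
 & \mbox{for each edge $\{u,v\}$ of } \Gamma,\\
A_{v^*}\sqcap C_v\sqsubseteq\bot,\quad A_v\sqcap E_v\sqsubseteq\bot
 & \mbox{for } v\in O_X,\\
E_u\sqcap E_v\sqsubseteq\bot & \mbox{for complementary } u,v\in O_X.
\end{array}
\]
Each $C_u$, together with the right-hand sides of its defaults, forms a legal set with empty
pattern. So all defaults have rank $0$.

For an assignment $\alpha$, let $W_\alpha$ consist of all $a_u$ and $a'_u$, and of the $e_v$
with $v$ true under $\alpha$. An instance of $B$ violates all $a_u$ and $a'_u$. The set of
$v$ such that it belongs to $E_v$ can be any subset of $O_X$ without a complementary pair. So
each $W_\alpha$ is a pattern of $B$, and each pattern of $B$ includes some $W_\alpha$. We
claim that
\begin{equation}\label{eq:height}
h_\rho(W_\alpha)=|O|+\tfrac52|O_X|+\opt(\alpha).
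\end{equation}
Let $v_0$ be an occurrence of $\neg x_0$. An instance of $B$ with pattern $W_\alpha$ is in
$E_{v_0}$ iff $\alpha$ makes $x_0$ true. So (\ref{eq:height}) implies that
$\tip(B)\sqsubseteq E_{v_0}$ is entailed iff $x_0$ is true in all minimizers of $\opt$. It
remains to prove (\ref{eq:height}). Below, ``true'' and ``false'' refer to members of $O_X$
under $\alpha$.

\smallskip\noindent\emph{No chain is longer.}
Since $\emptyset$ is a pattern, it suffices to consider chains of patterns
$\emptyset=U_0\subsetneq\dots\subsetneq U_t=W_\alpha$. A pattern containing $a_u$ also
contains $a'_u$. Let $S$ be the set of $u\in O^+$ such that some $U_i$ contains $a'_u$ but
not $a_u$. For $u\notin S$, these two defaults enter the chain at the same step. Hence
\[
t\le |O^+|+|S|+\tfrac12|O_X|.
\]
Take distinct $u,v\in S$, choose a witnessing $U_i$ for each, and consider an element whose
pattern is the later of the two. It violates $a'_u$ and $a'_v$, so it is in $C_u$ and in
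$C_v$. It is also in $A_u$ or in $A_v$. Therefore $\{u,v\}$ is not an edge of $\Gamma$. Nor
can we have $u=v^*$ with $v$ false. In that case $A_{v^*}$ is excluded by $C_v$. Also
$e_v\notin W_\alpha$, so the element is in $E_v$, which excludes $A_v$.

Thus $S$ contains at most $|O_X|$ members that are starred or false. Its other members form
an independent set of size at most $\opt(\alpha)$. So $|S|\le|O_X|+\opt(\alpha)$, and $t$ is
at most the right-hand side of (\ref{eq:height}).

\smallskip\noindent\emph{Some chain is this long.}
Let $S_0$ be an independent set of $\Gamma$ of size $\opt(\alpha)$ with no false member.
Start from the empty set of names and perform the following steps.
\begin{enumerate}
\item For each true $v$: add $C_{v^*},A_{v^*},A'_{v^*}$; then remove $A'_{v^*}$; then remove
$A_{v^*}$.
\item For each false $v$: add $C_{v^*},A_{v^*},E_v$; then remove $A_{v^*}$.
\item For each $v\in S_0$: add $C_v,A_v$; then remove $A_v$.
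\item For each $v\in O\setminus S_0$: add $C_v$.
\end{enumerate}
All sets obtained are legal. In the first two phases no $C_v$ or $A_v$ with $v\in O$ is
present, and no two false occurrences are complementary. In the third phase we use that $S_0$
is independent and has no false member. In the last phase no $A_u$ is present. Each step
strictly enlarges the pattern, and the final pattern is $W_\alpha$. The number of steps is
$\frac32|O_X|+|O_X|+|O|+|S_0|$, as required. \qed
\end{proof}

\section{Upper bounds}\label{sec:upper}

For general inputs Lemma~\ref{lem:forced} need not apply, and we must consider all minimal
rankings. We show that each is determined by its values on the antecedents.

Fix again a canonical model of $\Sigma$. For $r:J\to\mathbb{N}$ and $y\in\Delta$, let
$\kappa_r(y)$ be the largest of the following numbers:
\begin{itemize}
\item $h_r(V(y))$;
\item $r(i)$, for $i\in J$ with $y\in C_i^I$;
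\item $r(i)+t$, whenever $t\geq1$ and there is a chain of patterns
$U_0\prec_r\dots\prec_r U_t=V(y)$ in which $U_0$ is a pattern of $C_i$.
\end{itemize}
Then $\kappa_r(C_i)\geq r(i)$. By extending chains, $V(x)\prec_r V(y)$ implies
$\kappa_r(x)<\kappa_r(y)$. Call $r$ \emph{tight} if $\kappa_r(C_i)=r(i)$ for all $i\in J$. In
that case $\kappa_r$ is admissible.

The \emph{type} of $y$ is the pair formed by $V(y)$ and $\{i\mid y\in C_i^I\}$. There are at
most $3^n$ types, and $\kappa_r(y)$ depends only on $r$ and on the type of $y$.

\begin{lemma}\label{lem:tight}
The minimal admissible rankings are the pointwise minimal members of the family of all
$\kappa_r$ such that $r$ is tight and has values below $3^n$.
\end{lemma}
\begin{proof}
The members of the family are admissible, so it suffices to find one below any admissible
$\kappa$. Replace $\kappa(y)$ by the least value of $\kappa$ on the type of $y$. This
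preserves the values $\kappa(C_i)$, and it preserves admissibility. After compression we have
an admissible $\kappa'\le\kappa$ with values below $3^n$. Put $r(i)=\kappa'(C_i)$.

Every chain in the definition of $\kappa_r(y)$ is realized by elements of $\Delta$, ending in
$y$ and, in the third clause, starting in $C_i^I$. The ranking $\kappa'$ increases along
these elements. So $\kappa_r\le\kappa'$. Hence
$r(i)\le\kappa_r(C_i)\le\kappa'(C_i)=r(i)$, and $r$ is tight. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For separated basic inputs, and also for separated networks:
\begin{enumerate}
\item S-entailment is $\Theta_3^p$-complete for depth at most $1$. It is \PSpace-complete for
depth at most $d$, for each fixed $d\geq2$, and for unbounded depth.
\item \MPR-entailment is $\Theta_3^p$-complete for depth at most $d$, for each fixed
$d\geq1$. It is \PSpace-complete for unbounded depth.
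\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Theorems~\ref{thm:pspace} and~\ref{thm:theta}.

It is in NP to check whether a type or a pattern is realized in a given Boolean combination
of input concepts. Chains of patterns have fewer than $2^n$ steps, and can be guessed one
pattern at a time while a binary counter records the length. By Savitch's theorem
\cite{Savitch70}, heights and the values of $\kappa_r$ can therefore be computed in
polynomial space. This puts \MPR-entailment in \PSpace.

For S-entailment we use Proposition~\ref{prop:rankings} and Lemma~\ref{lem:tight}. Enumerate
all $r$ with values below $3^n$. For each, check that $r$ is tight, and that no tight $r'$
with values below $3^n$ has $\kappa_{r'}\le\kappa_r$ and $\kappa_{r'}\neq\kappa_r$. Accept
iff every $r$ passing these checks has $\kappa_r(B)<\kappa_r(B\sqcap\neg E)$, where an empty
concept has value $\infty$. All the tests are nested loops over types and over functions of
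polynomial size. They do not depend on the chosen canonical model.

Now let the depth be at most a fixed $d$. Along a $\prec_\rho$-chain, the vector listing the
number of violated defaults of each rank increases lexicographically. So heights are below
$(n+1)^d$. Given $\Sigma$ and $\rho$, the condition $h_\rho(U)>t$ is then in NP. Hence
``$h_\rho(C)\le t$'' is in $\Sigma_2^p$: with an NP oracle, compute $\Sigma$ and $\rho$,
guess a pattern $U$ of $C$, and check that $h_\rho(U)>t$ fails. Binary search finds
$h_\rho(B)$ and $h_\rho(B\sqcap\neg E)$, finite or not, with $O(\log n)$ such questions. So
\MPR-entailment is in $\Theta_3^p$. By Lemma~\ref{lem:forced}, so is S-entailment for $d=1$.
\qed
\end{proof}

\subsection{Comparison with minimization on the aspects alone}

Say that $K$ \emph{A-entails} a query if the query holds in all canonical S-enriched models
that are minimal on the aspects. This keeps condition (4) unchanged, and omits only the
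minimization of the global ranking. By Proposition~\ref{prop:rankings}, it amounts to truth
under all admissible rankings.

\begin{proposition}\label{prop:aspects}
For separated knowledge bases, A-entailment contains the MP-closure and is contained in
S-entailment. For separated basic inputs of any depth it is in $\Pi_2^p$.
\end{proposition}
\begin{proof}
For admissible $\kappa$, Lemma~\ref{lem:rc} and (\ref{eq:refine}) give
${\prec_\rho}\subseteq{\prec_\kappa}$. So a $\kappa$-minimal instance of $B$ has a pattern
that is $\prec_\rho$-minimal among those of $B$. This is the first inclusion, and the second
is immediate.

For the upper bound, add to $J$ an index $0$ with $C_0=B$, which is never violated. This
changes neither patterns nor admissibility. We claim that the query fails under some
admissible ranking iff there are a function $r:J\to\{2^n,2\cdot2^n,\dots,(n+1)2^n\}$ and
elements $x_i\in C_i^I$, with $x_0\notin E^I$, such that for all $i,j\in J$:
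\begin{itemize}
\item[(i)] if $x_i\in C_j^I$, then $r(j)\le r(i)$;
\item[(ii)] if $U\prec_r V(x_i)$ for some pattern $U$ of $C_j$, then $r(j)<r(i)$.
\end{itemize}
Suppose the query fails under $\kappa$. Choose each $x_i$ $\kappa$-minimal in $C_i^I$, with
$x_0\notin E^I$, and let the $r(i)$ be ordered as the $\kappa(C_i)$. Then (i) is immediate,
and (ii) follows from admissibility. Conversely, chains have fewer than $2^n$ steps, so (i)
and (ii) give $\kappa_r(x_i)=r(i)$. Then $r$ is tight, $\kappa_r$ is admissible, and $x_0$ is
a $\kappa_r$-minimal instance of $B$.

The function $r$ and the types of the $x_i$ can be guessed in polynomial time. Their
realizability and conditions (i) and (ii) can be checked with an NP oracle. \qed
\end{proof}

\begin{example}
Both inclusions are strict. In Example~\ref{ex:penguin}, give $\mathit{Bird}$ a lower value
of $r$ than $\mathit{Penguin}$. As witnesses take a bird with empty pattern, and a penguin
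outside $C$ with pattern $\{f,a,h\}$. Conditions (i) and (ii) hold, so
$\tip(\mathit{Penguin})\sqsubseteq C$ is not A-entailed.

For the other inclusion, consider
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\tip(Z)\sqsubseteq F_1, & P_1\sqsubseteq Z\sqcap\neg F_1, & \tip(P_1)\sqsubseteq H,\\
\tip(Z)\sqsubseteq F_2, & P_2\sqsubseteq Z\sqcap\neg F_1\sqcap\neg F_2,
 & \tip(P_2)\sqsubseteq\neg H.
\end{array}
\]
The least pattern of $P_1$ is a proper subset of every pattern of $P_2$. So every admissible
$\kappa$ has $\kappa(P_1)<\kappa(P_2)$, and $\tip(P_1\sqcap P_2)\sqsubseteq\neg H$ is
A-entailed. It is not in the MP-closure, since both conflicting defaults have rank $1$.
\end{example}

\section{Related Work}\label{sec:related}

Preference relations indexed by aspects were combined with rational closure by Gliozzi
\cite{Gliozzi16}. The S-enriched semantics and the MP-closure are from \cite{GG18}. That
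paper describes the indexed relations of minimal models as having two levels, states the
soundness of the closure, and indicates why it is incomplete.
Propositions~\ref{prop:rankings} and~\ref{prop:aspects} recover the first two facts for
separated knowledge bases. A different semantics, with two preference relations,
characterizes the MP-closure exactly \cite{GG20}.

The closest work to ours is \cite{GG21}. It defines the rational extension of the MP-closure,
shows it to be incomparable with the lexicographic closure, and relates the multipreference
semantics to minimal fixed points of the operator used for this extension. The use of heights
and the fixed-point reading are thus due to \cite{LM92,GG21}. Our contribution is the
complexity classification, and we know of no earlier one for either relation on role-free or
$\el$ inputs. The propositional MP-closure also coincides with system W \cite{KB22,HB22}, in
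its version for bases with defaults of infinite rank. So the results on \MPR-entailment
describe the cost of making system W rational by ranking worlds by height.

Eiter and Lukasiewicz \cite{EL00} classified propositional default reasoning under system Z,
lexicographic entailment, maximum entropy and conditional entailment, among others. These
problems lie within $\Pi_2^p$. The concept-wise multipreference semantics of Giordano and
Theseider Dupr\'e, whose global preference need not be modular, is $\Pi_2^p$-complete for a
logic of the $\mathcal{EL}$ family \cite{GTD20}. Among preference formalisms, dominance in
general CP-nets is \PSpace-complete \cite{GLTW08}. There the order itself is hard to test.
Here two patterns are compared in polynomial time once the priority is known, and the hard
quantity is their height.

The proof of Proposition~\ref{prop:chains} draws on known ideas. Alternating maxima and sums
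are those of games against nature \cite{Pap85}. The formula graph is a variant of Karp's
\cite{Karp72}. Replicating parts of an instance so that the largest solutions dominate a count
is a standard device in approximate counting \cite{JVV86}.

\section{Conclusions}\label{sec:concl}

Although the conditions on S-enriched models never mention cardinalities, minimizing the
global ranking makes the semantics count. Since specificity is read from the same ranking,
one level of exceptions in an inheritance network suffices for \PSpace-hardness. For
separated role-free and $\el$ inputs we have matched all lower bounds with upper bounds. On
these inputs, omitting the global minimization gives a relation in $\Pi_2^p$ that still
strengthens the MP-closure, and that makes no choice in the example of the introduction.

The lower bounds carry over to all larger classes of inputs. The upper bounds assume one
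default per aspect and no ABox. When defaults share an aspect, condition (4) no longer
reduces to the order $\prec_\kappa$ on patterns, and we make no claim about upper bounds in
that case.

\end{document}
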